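# Hotelling's test on the ultrametric fan: exact calibration with unknown hierarchy and covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced hierarchical Archimedean copulas are parametrized by the ultrametric fan, where projection estimators have limit laws that depend on the unknown hierarchy and covariance. We show that tests of fit on this space can still be calibrated by the classical $F$ distribution.

Let Hotelling's statistic be minimized over a closed set $X\subset\mathbb R^N$. For $n$ Gaussian observations with unknown covariance and $1\le m<n$, the critical values of a linear hypothesis of codimension $m$ are valid for all means in $X$ and all covariances if and only if $X$ satisfies a local maximum principle on affine $(m+1)$-planes. The bound is non-asymptotic, allows a singular sample covariance, and extends to left-spherical error matrices. For pure polyhedral complexes of codimension $m$, the condition reduces to a check at the ridges. It holds for tropical varieties and for every skeleton of the ultrametric fan. The proof rests on a sharp tube inequality on spheres centred at an arbitrary point of $X$.

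Applied to the Kendall matrices of a fixed number of long batches, the result gives tests of hierarchical dependence and of the number of nodes. They are asymptotically valid uniformly over hierarchies, provided the limiting covariance stays uniformly nondegenerate.

**Highlights**

- The closed hypotheses for which Hotelling's calibration is valid under Gaussian sampling are characterized.
- For pure polyhedral models, validity is equivalent to almost sure over-resolution.
- Spherical sections of tropical varieties have tubes at least as large as those of great spheres.
- With Gaussian errors, testing for an unknown hierarchy needs only the $F$ table of a linear hypothesis.

## 1. Introduction

A hierarchical Archimedean copula (HAC) describes dependence through a rooted tree with a parameter at each internal node. Marconi [17] identifies the reduced homogeneous models with the ultrametric fan and estimates them by projecting pairwise summaries onto it. At a multifurcating hierarchy, his estimator has a generally non-Gaussian limit and selects a binary refinement with probability tending to one. A vanishing threshold restores consistency.

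These results do not provide error levels. The limit changes discontinuously with the hierarchy and involves an unknown covariance matrix. Two basic questions therefore remain: whether any hierarchy fits the data, and how many nodes the data support. The tests of Perreault et al. [22] start from a prescribed tree, and those of Segers and Uyttendaele [23] work with triples of variables.

Both questions lead to a general problem. Given $n$ Gaussian vectors with unknown covariance, one wants to test whether their mean lies in a closed set $X$. The likelihood ratio test rejects for large values of $T_X$, the minimum over $X$ of Hotelling's statistic. If $X$ is a linear space of codimension $m<n$, the null tail probability is [12]

$$
G_m(c):=\mathbb P\left((n-1)\,\chi^2_m/\chi^2_{n-m}>c\right),\tag{1}
$$

with independent chi-square variables. Perlman [21] treated one-sided problems defined by cones, where the least favourable tail is an average of two such terms. For singular models, Drton [5] describes the pointwise asymptotics, and Mitchell et al. [19] give approximations near the vertex of a three-ray model. Bounds for curved hypotheses with known covariance appear in [2, 3]. We know of no finite-sample calibration with unknown covariance that covers the space of trees.

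Our main result, Theorem 2, determines exactly when the linear calibration survives. For Gaussian samples and $1\le m<n$, the inequality

$$
\mathbb P(T_X>c)\le G_m(c)
$$

holds for all means in $X$ and all covariances if and only if no strictly convex quadratic has a local maximum on the intersection of $X$ with an affine $(m+1)$-plane. When this condition holds, the inequality is valid for every $c>0$ and for all left-spherical error matrices. When it fails, the Gaussian worst case is at least $\frac12(G_m(c)+G_{m+1}(c))$ for every $c>0$, where $G_n:=1$.

For a pure polyhedral complex of codimension $m$, the condition says that almost every point projects into the relative interior of a facet. This is the over-resolution phenomenon found in [17]. The geometry that prevents unthresholded recovery of a multifurcation is therefore the same geometry that makes the classical test valid.

The proof is based on Theorem 1, a sharp inequality for the measure of tubes on the sphere. Gromov's waist theorem [8, 18] gives such an inequality for *some* fibre of a continuous map. Klartag [14] proved a Gaussian version for prescribed fibres of holomorphic maps. Here the set is prescribed and the measure is uniform on a sphere centred at any of its points. A bound on each single sphere is what unknown covariance requires, and a bound for Gaussian measure does not supply it.

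Two special cases have classical antecedents. For a cone seen from its vertex, the inequality is of Heintze–Karcher type [11]. For $m=1$ it can be derived from spherical isoperimetry, and its statistical meaning is close to the theorem of Gutmann and Maymin [9]. In general, we vary the radius of the sphere and show that the tube measures satisfy a one-dimensional parabolic inequality. The motivation is that the spherical sections behave like a weak mean curvature flow in the sense of [1], although no theory of such flows is used.

Section 2 introduces the geometric condition and verifies it for the ultrametric fan. Section 3 proves the tube inequality, and Section 4 derives the calibration theorem. Section 5 treats empirical Kendall matrices, and Section 6 discusses the scope of the results.

## 2. Concave sets and the ultrametric fan

Throughout, $|\cdot|$ is the Euclidean norm.

**Definition 1.** Let $X\subset\mathbb R^N$ be closed. A point $x\in X$ is a *$j$-tip* if there are a $j$-dimensional linear subspace $E$, a vector $g$ and a number $\kappa>0$ such that

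$$
\langle g,u\rangle+\kappa|u|^2\le0\qquad\text{for all sufficiently small }u\in E\text{ with }x+u\in X.\tag{2}
$$

The set $X$ is *$m$-concave* if it has no $(m+1)$-tip.

A $j$-tip is also an $i$-tip for $1\le i\le j$. An affine space of codimension $m$ is $m$-concave, because it contains a line through $x$ in every $(m+1)$-plane through $x$. The definition is a real counterpart of the local maximum sets of Słodkowski [24]. It is related to the higher convexity of tropical complements studied in [20].

**Lemma 1.** *The preimage of an $m$-concave set under an affine map is $m$-concave.*

*Proof.* Let the map be $w\mapsto\mu+\Lambda w$, and suppose that $w$ is an $(m+1)$-tip of the preimage, with subspace $E$. If $\Lambda u=0$ for some nonzero $u\in E$, then (2) applies to $\varepsilon u$ and $-\varepsilon u$ for small $\varepsilon$. Adding the two inequalities gives a contradiction. Hence $\Lambda$ is an isomorphism from $E$ onto $\Lambda E$. It carries (2) to the same inequality at $\mu+\Lambda w$, with new $g$ and $\kappa$. That point is then an $(m+1)$-tip of the original set, which is impossible. ∎

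### 2.1. Polyhedral complexes

Let $X$ be the support of a finite polyhedral complex of pure dimension $k=N-m$, where $1\le m<N$. Its *facets* are the cells of dimension $k$, and its *ridges* are those of dimension $k-1$. Write $V_F$ for the linear space parallel to a cell $F$.

If a facet $P$ contains a ridge $F$, let $u_{P/F}$ be a vector pointing from $F$ into the relative interior of $P$. It is determined modulo $V_F$ up to a positive factor.

**Proposition 1.** *The following statements are equivalent.*

1. *$X$ is $m$-concave.*
2. *For every ridge $F$, some combination of the vectors $u_{P/F}$, with non-negative coefficients not all zero, belongs to $V_F$.*
3. *For Lebesgue-almost every $y\in\mathbb R^N$, every point of $X$ nearest to $y$ lies in the relative interior of a facet.*

*Proof.* $(1)\Rightarrow(3)$. Let $F$ be a cell of dimension less than $k$. Let $C_F$ be the tangent cone of $X$ at the points of $\operatorname{relint}F$, and set

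$$
N_F:=\{g\in V_F^\perp:\langle g,u\rangle\le0\text{ for all }u\in C_F\}.
$$

Every $y$ with a nearest point in $\operatorname{relint}F$ belongs to $F+N_F$. Suppose that $g$ is an interior point of $N_F$ relative to $V_F^\perp$. Then $\langle g,u\rangle\le-\delta|u|$ on $C_F\cap V_F^\perp$ for some $\delta>0$. This gives (2) with $E=V_F^\perp$, whose dimension is at least $m+1$, a contradiction. So the convex cone $N_F$ has empty interior in $V_F^\perp$, and $F+N_F$ is a null set.

$(3)\Rightarrow(2)$. If statement 2 fails at $F$, separation gives a non-empty open cone of vectors $g\in V_F^\perp$ with $\langle g,u_{P/F}\rangle<0$ for all facets $P\supset F$. For $x\in\operatorname{relint}F$ and sufficiently small such $g$, the point of $X$ nearest to $x+g$ is $x$. These points $x+g$ fill a set with non-empty interior.

$(2)\Rightarrow(1)$. Suppose that $x$ is an $(m+1)$-tip. Let $C$ be the tangent cone of $X$ at $x$. It is a pure $k$-dimensional fan satisfying statement 2. By (2),

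$$
\langle g,u\rangle<0\qquad\text{for all }u\in(C\cap E)\setminus\{0\}.\tag{3}
$$

By compactness, (3) survives small perturbations of $E$. We may thus assume that $E$ is in general position with respect to the span of every cone of $C$.

The quotient $\mathbb R^N/E$ has dimension $k-1$, and the images of the facets have non-empty interior in it. Hence there is $x_0\in C$ such that $x_0+E$ misses all cones of dimension at most $k-2$. Put $\Gamma:=C\cap(x_0+E)$.

The asymptotic directions of $\Gamma$ lie in $C\cap E$. By (3), the function $\langle g,\cdot\rangle$ tends to $-\infty$ at infinity on $\Gamma$. Among its maximizers on $\Gamma$, choose a point $y$ of largest norm. Then $y$ is not a convex combination of other points of $\Gamma$.

If $y$ lies in the relative interior of a facet $P$, then $E\cap V_P$ is a line, so $y$ is interior to a segment of $\Gamma$. Otherwise $y$ lies in the relative interior of a ridge $F$. Since $E\oplus V_F=\mathbb R^N$, we can choose every $u_{P/F}$ in $E$. The combination in statement 2 then belongs to $E\cap V_F=\{0\}$. Thus $y$ is a convex combination of the points $y+\varepsilon u_{P/F}$, which lie in $\Gamma$ for small $\varepsilon>0$. Both cases are contradictory. ∎

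Statement 2 is weaker than the balancing condition of tropical geometry [16]. Consequently, every tropical variety of pure codimension $m$ is $m$-concave.

### 2.2. Skeleta of the ultrametric fan

We use the notation of [17, Section 2]. Let $d\ge3$ and $N=\binom d2$. For $A\subset\{1,\dots,d\}$, let $b_A\in\mathbb R^N$ be the indicator of the pairs contained in $A$. A hierarchy $\sigma$ with $K(\sigma)$ internal nodes determines the cone

$$
\overline{\mathfrak U}^{\,\sigma}=\mathbb R\mathbf 1+\operatorname{cone}\{-b_A:A\text{ is a non-root internal cluster of }\sigma\}.
$$

This cone has dimension $K(\sigma)$, and its span is denoted by $V_\sigma$. These cones form a fan whose support $\mathfrak U_d$ is the set of ultrametric vectors, and faces correspond to edge contractions [17, Theorem 1]. For $1\le j\le d-1$, define

$$
\mathfrak U_{d,j}:=\bigcup_{K(\sigma)\le j}\overline{\mathfrak U}^{\,\sigma}.
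$$

This is the set of ultrametrics whose reduced hierarchy has at most $j$ internal nodes. In particular, $\mathfrak U_{d,d-1}=\mathfrak U_d$.

**Corollary 1.** *The set $\mathfrak U_{d,j}$ is pure of dimension $j$ and is $(N-j)$-concave.*

*Proof.* A non-binary hierarchy can be refined by one node, which gives purity. For $j=1$ the set is a line.

For $j\ge2$, a ridge corresponds to a hierarchy $\gamma$ with $K(\gamma)=j-1<d-1$. It has a node whose children have leaf sets $B_1,\dots,B_r$ with $r\ge3$. Adding a cluster $B_p\cup B_q$ produces an adjacent facet, with direction $-b_{B_p\cup B_q}$. We use the following identity from the proof of [17, Theorem 7], which is checked coordinate by coordinate:

$$
\sum_{p<q}b_{B_p\cup B_q}=b_{B_1\cup\dots\cup B_r}+(r-2)\sum_p b_{B_p}.
$$

The right-hand side belongs to $V_\gamma$, so Proposition 1 applies. ∎

## 3. A tube inequality on the sphere

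Fix integers $1\le m<n$ and put $k:=n-m$. Let $\omega$ be the uniform probability measure on $S^{n-1}$. The following assumption is in force until the end of the proof of Theorem 1.

> **(M)** The set $M$ is a compact subset of the closed unit ball of $\mathbb R^n$. It contains $0$ and has no $(m+1)$-tip in the open ball.

For $0<R\le1$ and $t<0$, define

$$
h(R,z):=\max\{\langle w,z\rangle:w\in M,\ |w|\le R\},\qquad f(t,z):=e^{-t}h(e^t,z).
$$

The function $h$ is convex and homogeneous of degree one in $z$. It is non-decreasing and right-continuous in $R$. We write $\nabla_S$ and $\Delta_S$ for the gradient and Laplacian on the sphere, and we denote unit vectors by $y$.

**Lemma 2.** *The maximum defining $h(R,z)$ is attained at a point of norm $R$. Moreover, for every $t<0$:*

1. *$0\le f(t,\cdot)\le1$ on $S^{n-1}$, and $|\nabla_Sf|^2=1-f^2$ almost everywhere.*
2. *$\omega\{f(t,\cdot)\le a\}\le\beta(a):=\omega\{|y_1|\le na\}$ for all $a>0$.*

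*Proof.* A maximizer of $\langle w,z\rangle+\varepsilon|w|^2$ over $M\cap\{|w|\le R\}$ with $|w|<R$ would be an $n$-tip, and hence an $(m+1)$-tip. So every maximizer has norm $R$. Letting $\varepsilon\downarrow0$ proves the first assertion.

It follows that $f(t,\cdot)$ is the support function of a compact set $M_t$ of unit vectors. It is non-negative because $0\in M$. Where its gradient exists, the gradient is a unit vector with radial component $f$. This proves statement 1.

Since the support function is non-negative, $0\in\operatorname{conv}M_t$. By Carathéodory's theorem, $0=\sum_{i=0}^n\lambda_iw_i$ is a convex combination with $w_i\in M_t$ and $\lambda_0\ge1/(n+1)$. If $f(t,y)\le a$, then $\langle w_i,y\rangle\le a$ for all $i$. Therefore $-na\le\langle w_0,y\rangle\le a$, which proves statement 2. ∎

We use two standard facts about convex functions [7, Sections 6.3–6.4]. Such a function has a second-order Taylor expansion almost everywhere. Its distributional Laplacian is a non-negative measure, whose absolutely continuous part is the trace of the pointwise Hessian.

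The next lemma is a one-sided form of Krylov's theorem on convex-monotone functions [15]. We include its short proof.

**Lemma 3.** *For almost every $R\in(0,1)$ and almost every $z$, let $q=\partial_Rh(R,z)$, and let $w$ and $A$ be the gradient and Hessian of $h(R,\cdot)$ at $z$. Then, as $r\downarrow0$, uniformly for $0\le a\le r^2$ and $|\xi|\le r$,*

$$
h(R+a,z+\xi)\le h(R,z)+qa+\langle w,\xi\rangle+\tfrac12\langle A\xi,\xi\rangle+o(r^2).\tag{4}
$$

*Proof.* Let $\nu$ be the Radon measure on $(0,1)\times\mathbb R^n$ given by

$$
\nu((R_1,R_2]\times B)=\int_B\bigl(h(R_2,z)-h(R_1,z)\bigr)\,dz.
$$

Its absolutely continuous part has density $\partial_Rh$. Lebesgue measure is doubling for parabolic cylinders, so the Lebesgue differentiation theorem holds for them [10, Chapters 1–2]. Thus, at almost every $(R,z)$, the total variation of $\nu-q\cdot\mathrm{Leb}$ on $(R,R+r^2]\times B(z,2r)$ is $o(r^{n+2})$.

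Fix $\delta\in(0,1)$. By convexity, $h(R+a,z+\xi)$ is at most the mean of $h(R+a,\cdot)$ over $B(z+\xi,\delta r)$. By the preceding estimate, this equals the mean of $h(R,\cdot)$ over the same ball plus $qa+o(r^2)$. The Taylor expansion of $h(R,\cdot)$ now gives (4) with an additional error of at most $\|A\|\delta^2r^2$. Since $\delta$ is arbitrary, (4) follows. ∎

Under $\omega$, the variable $(y_1^2+\dots+y_k^2)^{1/2}$ has density

$$
p(s)\propto s^{k-1}(1-s^2)^{m/2-1},\qquad0<s<1.
$$

Define the operator

$$
\mathcal Lv:=\frac1p\bigl(p\,s^2(1-s^2)\,v'\bigr)'=(1-s^2)(s^2v')'+\bigl((k-1)s-(n-1)s^3\bigr)v'.\tag{5}
$$

**Lemma 4.** *For almost every $t<0$, the following holds. If $v\in C^1[0,1]$ is non-decreasing and $v'$ is Lipschitz and piecewise $C^1$, then*

$$
(k-1)\int v'(f)\,\partial_tf\,d\omega\ \ge\ \int(\mathcal Lv)(f)\,d\omega.\tag{6}
$$

*If $k=1$, this holds for every $t<0$, with the left-hand side read as zero.*

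*Proof.* We first show that, at the points covered by Lemma 3,

$$
q\operatorname{tr}A\ge(k-1)R.\tag{7}
$$

Only the case $k\ge2$ needs proof. The gradient $w$ is the unique maximizer defining $h(R,z)$. Hence $w\in M$, and $|w|=R$ by Lemma 2.

Suppose that (7) fails. The compression of $A$ to $w^\perp$ has $n-1$ non-negative eigenvalues. The $(k-1)$-th largest is at most $\operatorname{tr}A/(k-1)$. Consequently, there are a number $c>0$ with $qc<R$ and a subspace $E\subset w^\perp$ of dimension

$$
(n-1)-(k-2)=m+1
$$

on which $\langle Au,u\rangle\le c|u|^2$.

Let $u\in E$ be small, with $w+u\in M$. Since $u\perp w$, we have $|w+u|=R+a$ with $0\le a\le|u|^2/(2R)$. Applying (4) with $\xi=u/c$ gives

$$
\langle w+u,\,z+u/c\rangle\le h(R+a,z+u/c)\le\langle w,z\rangle+\frac{q|u|^2}{2R}+\frac{|u|^2}{2c}+o(|u|^2).
$$

The left-hand side equals $\langle w,z\rangle+\langle z,u\rangle+|u|^2/c$. Therefore

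$$
\langle z,u\rangle+\frac12\Bigl(\frac1c-\frac qR\Bigr)|u|^2\le o(|u|^2).
$$

So $w$ is an $(m+1)$-tip in the open ball, contrary to (M). This proves (7). By homogeneity, (7) holds for almost every $R$ at almost every point of the unit sphere.

Let $D=\operatorname{tr}A/R$ be the pointwise Euclidean Laplacian of $f(t,\cdot)$, where $R=e^t$. For $k\ge2$, (7) gives $q>0$ and $D\ge(k-1)/q$. We also have $q=f+\partial_tf$ and $f^2/q\ge2f-q$. Hence

$$
f^2D\ge(k-1)(f-\partial_tf).\tag{8}
$$

For $k=1$, this inequality only says that $f^2D\ge0$, which holds for every $t$.

Since $f(t,\cdot)$ is convex and homogeneous of degree one, the distribution $\Delta_Sf+(n-1)f$ on the sphere is a non-negative measure dominating $D\,\omega$. Test it against the non-negative Lipschitz function $f^2v'(f)$. Lemma 2 gives

$$
\int v'(f)f^2D\,d\omega\le\int\Bigl[(n-1)f^3v'(f)-(1-f^2)\,(s^2v')'(f)\Bigr]d\omega.\tag{9}
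$$

The break points of $v'$ cause no difficulty. Indeed, $\nabla_Sf\ne0$ almost everywhere on $\{f<1\}$, so the level sets of $f$ below $1$ are null. Multiplying (8) by $v'(f)$, integrating, and using (9) and (5) proves (6). ∎

**Theorem 1.** *Under Assumption (M), for every $0<s<1$,*

$$
\omega\bigl\{y:\langle w,y\rangle=s\text{ for some }w\in M\bigr\}\ \ge\ \int_s^1p(x)\,dx.\tag{10}
$$

*Equality holds when $M$ is the unit ball of a $k$-dimensional linear subspace.*

*Proof.* We first compare the law of $f(t_0,\cdot)$ with $p$, for a fixed $t_0<0$.

Let $\Phi:[0,1]\to[0,1]$ be smooth and non-decreasing, with $\Phi'$ compactly supported in $(0,1)$. Choose $0<a<b<1$ such that this support lies in $(a,b)$. Let $v(\theta,s)$ solve the Neumann problem

$$
\partial_\theta v=\mathcal Lv\ \text{ on }[a,b],\qquad\partial_sv(\theta,a)=\partial_sv(\theta,b)=0,\qquad v(0,\cdot)=\Phi.
$$

This is a uniformly parabolic problem with smooth coefficients, and $\Phi$ is constant near the endpoints. Its solution is therefore smooth on $[0,\infty)\times[a,b]$. The maximum principle, applied to $v$ and to $\partial_sv$, gives $0\le v\le1$ and $\partial_sv\ge0$. By the Sturm–Liouville form in (5),

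$$
v(\theta,\cdot)\longrightarrow\bar\Phi_{a,b}:=\frac{\int_a^b\Phi p}{\int_a^bp}\qquad\text{uniformly as }\theta\to\infty.\tag{11}
$$

Because $\partial_sv$ is non-negative and vanishes at both endpoints, $\partial_s^2v\ge0$ at $a$ and $\partial_s^2v\le0$ at $b$. The equation then gives $\partial_\theta v(\theta,a)\ge0$ and $\partial_\theta v(\theta,b)\le0$.

Extend $v(\theta,\cdot)$ by constants to $[0,1]$. The extension is jointly $C^1$, and for $s\ne a,b$ it satisfies

$$
\partial_\theta v-\mathcal Lv\le\partial_\theta v(\theta,a)\,\mathbf 1_{\{s<a\}}.\tag{12}
$$

Put $t(\theta):=t_0-(k-1)\theta$ and

$$
J(\theta):=\int v\bigl(\theta,f(t(\theta),y)\bigr)\,d\omega(y).
$$

Monotonicity of $h$ gives $f(t-\delta,y)\le e^\delta f(t,y)$ for $\delta>0$. Hence, for each $y$ and on each bounded interval of $\theta$, the integrand is the sum of a linear function and a non-increasing function of $\theta$. Its increment is therefore at most the integral of its almost-everywhere derivative.

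Integrating over $y$, and applying Lemma 4, inequality (12) and Lemma 2 in turn, we obtain

$$
\begin{aligned}
J(\Theta)-J(0)&\le\int_0^\Theta\!\!\int\bigl[\partial_\theta v-(k-1)\,\partial_sv\,\partial_tf\bigr]\,d\omega\,d\theta\\
&\le\int_0^\Theta\!\!\int(\partial_\theta v-\mathcal Lv)\bigl(\theta,f(t(\theta),y)\bigr)\,d\omega\,d\theta\\
&\le\beta(a)\int_0^\Theta\partial_\theta v(\theta,a)\,d\theta\ \le\ \beta(a).
\end{aligned}
$$

Letting $\Theta\to\infty$ and using (11) gives $J(0)\ge\bar\Phi_{a,b}-\beta(a)$. Now let $a\downarrow0$ and $b\uparrow1$. Since $\beta(a)\to0$,

$$
\int\Phi(f(t_0,y))\,d\omega(y)\ge\int_0^1\Phi p.
$$

Thus $f(t_0,\cdot)$ is stochastically at least as large as a variable with density $p$. Since $h(1,y)\ge e^{t_0}f(t_0,y)$, letting $t_0\uparrow0$ yields

$$
\omega\Bigl\{y:\max_{w\in M}\langle w,y\rangle\ge s\Bigr\}\ge\int_s^1p.\tag{13}
$$

It remains to obtain the exact value $s$. Let $M^0$ be the connected component of $0$ in $M$. As $M$ is a compact metric space, $M^0$ is the intersection of a decreasing sequence of subsets $M^i$ that are both open and closed in $M$. Being a tip is a local property, so each $M^i$ satisfies (M) and hence (13).

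The support functions of the $M^i$ decrease to that of $M^0$. Therefore (13) holds for $M^0$. On this connected set, a linear function that vanishes at $0$ and reaches a value at least $s$ also takes the value $s$. This proves (10). The equality statement follows from the definition of $p$. ∎

By Lemma 2, inequality (13) says that every spherical neighbourhood of $M\cap S^{n-1}$ is at least as large as the corresponding neighbourhood of a great sphere of codimension $m$. It also controls Euclidean distances under any radial law.

**Corollary 2.** *Let $X\subset\mathbb R^N$ be $m$-concave, with $1\le m<N$. If $\mu\in X$ and $Z$ is spherically symmetric, then for every $r>0$,*

$$
\mathbb P\bigl(\operatorname{dist}(\mu+Z,X)>r\bigr)\le\mathbb P\bigl(Z_1^2+\dots+Z_m^2>r^2\bigr).
$$

*Proof.* After conditioning on $|Z|$, translating and rescaling, we may assume that $\mu=0$, $|Z|=1$ and $r<1$. Put $s=\sqrt{1-r^2}$, and apply Theorem 1 to the part of $s^{-1}X$ in the unit ball.

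With probability at least $\mathbb P(Z_1^2+\dots+Z_m^2\le r^2)$, there is $w\in X$ with $|w|\le s$ and $\langle w,Z\rangle=s^2$. For such a point, $|Z-w|^2\le1-s^2=r^2$. ∎

## 4. Exact calibration of Hotelling's statistic

Let $Y_1,\dots,Y_n\in\mathbb R^N$ have sample mean $\bar Y$ and sample covariance $S$. For $c>0$, define the compact ellipsoid

$$
\mathcal E_c:=\Bigl\{\bar Y+\sum_iv_iY_i:\ \sum_iv_i=0,\ |v|^2\le\frac c{n(n-1)}\Bigr\}.
$$

For a non-empty closed set $X$, put

$$
T_X:=\inf\{c>0:\mathcal E_c\cap X\ne\varnothing\},
$$

with $\inf\varnothing=\infty$. By compactness, $T_X\le c$ if and only if $\mathcal E_c$ meets $X$. When $S$ is invertible,

$$
T_X=\min_{x\in X}\,n(\bar Y-x)^{\mathsf T}S^{-1}(\bar Y-x).
$$

In that case, the Gaussian likelihood ratio statistic for the hypothesis that the mean lies in $X$ is $n\log(1+T_X/(n-1))$.

> **(L)** We have $Y_i=\mu+\varepsilon_i$. The $n\times N$ matrix $\Xi$ with rows $\varepsilon_i^{\mathsf T}$ is left-spherical: $O\Xi$ has the same law as $\Xi$ for every orthogonal $n\times n$ matrix $O$.

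This class [4] contains independent $\mathcal N(0,\Sigma)$ errors for every positive semidefinite $\Sigma$, as well as mixtures of such samples over $\Sigma$. Recall $G_m$ from (1), with $G_n:=1$. For $c>0$, the number $G_m(c)$ is strictly increasing in $m$.

**Theorem 2.** *Let $X\subset\mathbb R^N$ be non-empty and closed, and let $1\le m<n$.*

1. *If $X$ is $m$-concave, $\mu\in X$ and (L) holds, then*
$$
\mathbb P(T_X>c)\le G_m(c)\qquad\text{for every }c>0.
$$
2. *If $X$ is not $m$-concave, then for independent $\mathcal N(\mu,\Sigma)$ observations and every $c>0$,*
$$
\sup_{\mu\in X,\ \Sigma\succ0}\mathbb P(T_X>c)\ge\tfrac12\bigl(G_m(c)+G_{m+1}(c)\bigr)>G_m(c).
$$

*Proof.* For statement 1, we pass to the space of observation weights, as in the classical geometric treatment of Student's statistic [6]. Put

$$
y_0:=n^{-1/2}(1,\dots,1),\qquad s:=\Bigl(1+\frac c{n-1}\Bigr)^{-1/2}.
$$

The substitution $w=s(y_0+\sqrt n\,v)$ shows that

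$$
\mathcal E_c=\Bigl\{\mu+\frac{\Xi^{\mathsf T}w}{s\sqrt n}:\ |w|\le1,\ \langle w,y_0\rangle=s\Bigr\}.
$$

Define

$$
M(\Xi):=\Bigl\{w\in\mathbb R^n:\ |w|\le1,\ \mu+\frac{\Xi^{\mathsf T}w}{s\sqrt n}\in X\Bigr\}.
$$

By Lemma 1 and the assumption $\mu\in X$, this set satisfies (M) for every value of $\Xi$. The event $T_X\le c$ occurs exactly when $M(\Xi)$ meets the hyperplane $\langle w,y_0\rangle=s$.

We have $M(O\Xi)=O\,M(\Xi)$. Replace $\Xi$ by $O\Xi$, where $O$ is an independent Haar orthogonal matrix, and condition on $\Xi$. Then $O^{\mathsf T}y_0$ is uniform on the sphere, so Theorem 1 gives

$$
\mathbb P(T_X\le c)\ge\mathbb P\left(\frac{\chi^2_{n-m}}{\chi^2_{n-m}+\chi^2_m}\ge s^2\right)=1-G_m(c).
$$

For statement 2, let $x$ be an $(m+1)$-tip with subspace $E$. Choose orthonormal coordinates $u=(u',u_0)\in\mathbb R^m\times\mathbb R$ on $E$ in which (2) reads $\kappa|u|^2\le\gamma u_0$, with $\gamma\ge0$. Put

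$$
D_\varepsilon(u',u_0):=(\varepsilon u',\varepsilon^3u_0).
$$

Suppose that $u^\varepsilon$ is bounded and $x+D_\varepsilon u^\varepsilon\in X$. For small $\varepsilon$, we then have $u^\varepsilon_0\ge0$ and $\kappa|(u^\varepsilon)'|^2\le\gamma\varepsilon u^\varepsilon_0$. Every limit point of $u^\varepsilon$ as $\varepsilon\downarrow0$ thus lies on the half-line $L_+:=\{u'=0,\ u_0\ge0\}$.

Take $Y_i=x+D_\varepsilon Z_i$, with independent standard Gaussian vectors $Z_i\in E$. Let $\mathcal E$ be the ellipsoid formed from the $Z_i$ at level $c$. If $\mathcal E$ misses $L_+$, then $\mathcal E_c=x+D_\varepsilon\mathcal E$ misses $X$ for all small $\varepsilon$.

The ellipsoid $\mathcal E$ misses the full line $\{u'=0\}$ with probability $G_m(c)$, and it misses the origin with probability $G_{m+1}(c)$. If it meets the line but not the origin, convexity implies that it meets exactly one of the two half-lines. By symmetry, these two possibilities are equally likely. Thus, as in Perlman's one-sided calculation [21],

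$$
\mathbb P(\mathcal E\cap L_+=\varnothing)=\tfrac12\bigl(G_m(c)+G_{m+1}(c)\bigr).
$$

Fatou's lemma gives the stated bound with positive semidefinite covariances. Finally, the event that $\mathcal E_c$ misses the closed set $X$ is open in the data. Adding independent isotropic Gaussian noise of vanishing variance and applying Fatou's lemma again gives the bound with $\Sigma\succ0$. ∎

**Corollary 3.** *Let $X$ be a pure polyhedral complex as in Section 2.1, of codimension $m<n$, and fix $c>0$. For independent Gaussian observations,*

$$
\sup_{\mu\in X,\ \Sigma\succ0}\mathbb P(T_X>c)=G_m(c)
$$

*if and only if the equivalent conditions of Proposition 1 hold. In particular, this equality holds for $X=\mathfrak U_{d,j}$ with $m=N-j$, whenever $n>N-j$.*

*Proof.* Take $\mu$ in the relative interior of a facet and let $\Sigma=\varepsilon^2I$. Near $\mu$, the set $X$ coincides with an affine space of codimension $m$. The rejection probability therefore tends to $G_m(c)$ as $\varepsilon\downarrow0$. The assertions now follow from Theorem 2, Proposition 1 and Corollary 1. ∎

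For the full fan, $m=(d-1)(d-2)/2$. Under (L), the test that compares

$$
\frac{n-m}{(n-1)m}\,T_{\mathfrak U_d}
$$

with the $F_{m,n-m}$ distribution has the stated level at every ultrametric mean. This includes the range $m<n\le N$, where the sample covariance is singular.

**Remark 1.** The result cannot be obtained by bounding $T_{\mathfrak U_d}$ by the statistic of the true cone. The origin is an $(N-1)$-tip of each binary cone, with $E=\mathbf 1^\perp$. For $n\ge N-1$, Theorem 2 shows that the worst-case tail for one prescribed binary hierarchy is at least $\frac12(G_{N-2}+G_{N-1})$. For the union of all hierarchies it is $G_{N-d+1}$. Searching over the competing refinements compensates for the nesting inequalities.

## 5. Application to empirical Kendall matrices

For a $d$-variate copula $C$, let $\mu(C)\in\mathbb R^N$ be minus its vector of pairwise Kendall coefficients. Let $\Sigma(C)$ be the asymptotic covariance of the empirical Kendall vector. Thus $\Sigma(C)=4\operatorname{Cov}(g(U))$, where $U\sim C$ and

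$$
g_{ab}(u)=4C_{ab}(u_a,u_b)-2u_a-2u_b+1-\tau(C_{ab}).
$$

For $\lambda>0$, define

$$
\mathcal P_j(\lambda):=\{C:\ \mu(C)\in\mathfrak U_{d,j},\ \Sigma(C)\succeq\lambda I\}.
$$

When $\mu(C)\in\mathfrak U_d$, write $\sigma(C)$ for its reduced hierarchy.

For the Clayton, Frank, Ali–Mikhail–Haq, Gumbel and Joe models of [17], $\mu(C)$ is obtained by applying a strictly increasing function to the cophenetic coordinates. So $\sigma(C)$ is the reduced hierarchy of the copula. In these models $\Sigma(C)$ is positive definite [17, Proposition 6], and the formula for $g$ shows that it is continuous under uniform convergence of copulas. Every compact subset of one of these models therefore lies in $\mathcal P_{d-1}(\lambda)$ for some $\lambda>0$. Such subsets may contain multifurcations and arbitrarily short edges.

Take $n\ell$ independent observations with continuous margins and copula $C$. Following the batching idea of [13], split them into $n$ batches of length $\ell$. Let $Y_i$ be minus the empirical Kendall vector of batch $i$. Put $T_j:=T_{\mathfrak U_{d,j}}$, and for $\alpha\in(0,1)$ define $c_j$ by $G_{N-j}(c_j)=\alpha$.

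When $n\ge N$, all these critical values are defined. We then set

$$
\widehat K:=\min\{j:T_j\le c_j\},
$$

with $\widehat K=\infty$ if every test rejects. If $\widehat K$ is finite, let $\widehat\sigma$ be the reduced hierarchy of a point of $\mathfrak U_{d,\widehat K}$ at which $T_{\widehat K}$ is attained. Selecting the smallest model that is not rejected follows the principle of one-sided inference in [26].

**Theorem 3.** *Fix $d\ge3$, $n$, $\alpha\in(0,1)$ and $\lambda>0$, and let $\ell\to\infty$.*

1. *If $1\le j\le d-1$ and $n>N-j$, then*
$$
\limsup_{\ell\to\infty}\ \sup_{C\in\mathcal P_j(\lambda)}\mathbb P_C(T_j>c_j)\le\alpha.
$$
2. *If $n\ge N$, then*
$$
\limsup_{\ell\to\infty}\ \sup_{C\in\mathcal P_{d-1}(\lambda)}\mathbb P_C\bigl(\widehat K>K(\sigma(C))\bigr)\le\alpha.
$$
3. *If $n\ge N$ and $C\in\mathcal P_{d-1}(\lambda)$ is fixed, then*
$$
\mathbb P_C\bigl(\widehat K=K(\sigma(C)),\ \widehat\sigma=\sigma(C)\bigr)\longrightarrow1-\alpha.
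$$

*Proof.* For statement 1, take any sequence $C_\ell\in\mathcal P_j(\lambda)$. It suffices to show that every subsequence has a further subsequence along which the bound holds.

The Kendall kernel is bounded, so we may assume that $\Sigma(C_\ell)\to\Sigma\succeq\lambda I$. The remainder in Hoeffding's decomposition, multiplied by $\sqrt\ell$, has second moment $O(1/\ell)$ uniformly in $C$. The Lindeberg theorem therefore gives

$$
\xi_\ell:=\bigl(\sqrt\ell\,(Y_i-\mu(C_\ell))\bigr)_{i\le n}\Rightarrow\xi,
$$

where $\xi$ consists of $n$ independent $\mathcal N(0,\Sigma)$ vectors. By Skorokhod representation, we may assume almost sure convergence.

For $\mu\in\mathbb R^N$, let $\mathcal R(\mu)$ be the set of $(x_1,\dots,x_n)$ for which the data $\mu+x_1,\dots,\mu+x_n$ give $T_j>c_j$. Put $\mu_\ell:=\sqrt\ell\,\mu(C_\ell)$. Since $\mathfrak U_{d,j}$ is a cone, $\mu_\ell$ belongs to it, and the rejection event is $\{\xi_\ell\in\mathcal R(\mu_\ell)\}$.

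By the Tarski–Seidenberg theorem, membership of $x$ in $\mathcal R(\mu)$ is determined by the signs of finitely many fixed polynomials $P_r(\mu,x)$. Pass to a further subsequence along which, for each $r$, one of the following holds:

- $P_r(\mu_\ell,\cdot)$ is the zero polynomial for all $\ell$;
- after division by the norm of its coefficients, $P_r(\mu_\ell,\cdot)$ converges to a nonzero polynomial $Q_r$.

The vector $\xi$ has a density, so $Q_r(\xi)\ne0$ almost surely. It follows that $P_r(\mu_\ell,\xi_\ell)$ and $P_r(\mu_\ell,\xi)$ eventually have the same sign, almost surely, for every $r$. Hence

$$
\mathbb P\bigl(\xi_\ell\in\mathcal R(\mu_\ell)\bigr)-\mathbb P\bigl(\xi\in\mathcal R(\mu_\ell)\bigr)\longrightarrow0.
$$

The second probability is at most $\alpha$ for every $\ell$, by Corollary 3. This proves statement 1.

If $K(\sigma(C))=j$, then $C\in\mathcal P_j(\lambda)$ and $\{\widehat K>j\}\subset\{T_j>c_j\}$. There are finitely many values of $j$, so statement 2 follows.

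For statement 3, put $\sigma=\sigma(C)$ and $K=K(\sigma)$. Each ellipsoid $\mathcal E_{c_j}$ shrinks to $\mu(C)$ in probability. For $j<K$, this point lies outside the closed set $\mathfrak U_{d,j}$, so the $j$-th test rejects with probability tending to one.

In a neighbourhood of $\mu(C)$, the set $\mathfrak U_{d,K}$ coincides with $V_\sigma$, and all its points have reduced hierarchy $\sigma$. With probability tending to one, the $K$-th test thus agrees with Hotelling's test of the linear hypothesis $V_\sigma$, and acceptance implies $\widehat\sigma=\sigma$. By the central limit theorem and (1), this linear test accepts with limiting probability $1-\alpha$. ∎

The case $j=d-1$ tests whether the Kendall matrix is compatible with any hierarchy. Statement 2 gives a lower confidence bound for the number of internal nodes. Neither procedure needs the generator family, a consistent covariance estimator or a vanishing threshold.

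## 6. Discussion

Under Gaussian sampling, a local geometric condition decides whether a closed hypothesis can use Hotelling's critical values for every covariance matrix. For the ultrametric fan, the condition comes from the linear relation among the refinements of a multifurcation. The same relation is responsible for over-resolution in [17].

A valid test can also be obtained by replacing each cone by its linear span, because the true span is then a linear hypothesis. That test discards the nesting inequalities. It has power at most $\alpha$ against means that lie in a span but outside the fan, such as block structures with stronger dependence between groups than within them. Corollary 3 shows that the inequalities can be imposed with the same critical value, giving a rejection region that contains the one based on spans.

The results have three limitations. First, Assumption (L) concerns the whole error matrix, and it does not cover independent non-Gaussian elliptical observations in general. Second, the copula statements are asymptotic in the batch length, with the dimension and the number of batches fixed. Third, the test uses a global minimum over hierarchies, and fitting ultrametrics is computationally hard in general [25]. A hierarchy found by a heuristic can certify acceptance, but rejection requires a lower bound for the minimum.

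The calibration is sharp in the worst case, but it can be conservative near a multifurcation. It remains open whether critical values adapted to the local fan can recover this loss while keeping finite-sample validity for every covariance.
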